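# Exact Limits of Ultrahigh Dimensional Feature Generation with Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many training instances are needed to select features by scanning. A *scanner of order $q$* reads $q$ blocks of features at a time, performs arbitrary computation on them, and carries a small cache to the next step. The feature generating machine with a degree-$q$ polynomial mapping is an example. For every fixed model with $k$ relevant features hidden among $m-k$ independent irrelevant ones, and every $q$, we find the sample threshold with its exact constant. We also identify which features remain recoverable with fewer instances. A greedy feature generating rule, governed by conditional mutual information, attains these limits. The converse is unconditional and covers all scanners whose number of steps times cache size is below a power of $m$. With $k=m^{o(1)}$, we further obtain sharp thresholds for sparse polynomial classifiers, single-index models and sparse principal component analysis. The main tool is a new communication lower bound for players who each see $q$ of $K$ sets. It is proved by analytic continuation to complex-valued input distributions.

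## 1. Introduction

Many prediction tasks in genetics and text mining depend on interactions between features. With $m$ input features there are about $m^q$ interactions of order $q$, so even one weight per interaction is usually too much to store. The feature generating machine (FGM) of Tan, Tsang and Wang (2014) avoids this storage. For $q=2$, it divides the features into blocks, loads the blocks two at a time, scores the products they contain, and retains only a few winners. It then refits the model and scans again. Marginal screening (Fan and Lv, 2008) and forward selection by information criteria (Brown et al., 2012) access the data in the same way, with $q=1$.

It is natural to ask what this economy costs in data. Keeping the best scores is only one use of a scan. An algorithm could instead pass sketches or other hints from one pair of blocks to the next. Could it then succeed with fewer instances? Could it find a three-way interaction without ever loading the three features together?

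Existing lower bounds do not answer these questions. First, information-theoretic thresholds (Aksoylar et al., 2017; Scarlett and Cevher, 2017) describe exhaustive search over all subsets. Second, the known computational barriers either assume a hardness conjecture (Berthet and Rigollet, 2013), or restrict the algorithm to statistical queries or low-degree polynomials (Joshi et al., 2024; Bandeira et al., 2022). Last, unconditional memory bounds for sparse learning (Steinhardt and Duchi, 2015; Garg et al., 2026) divide the input into disjoint pieces that are read separately. When $q\ge2$, the pieces overlap.

We show that no use of the scans improves on greedy feature generation with suitable scores. For independent, identically distributed features $X_a$ and a label $Y$, the number of instances required is

$$
(1+o(1))\frac{\log m}{\rho_q},\qquad
\rho_q=\min_{A\subsetneq\{1,\dots,k\}}\ \max_{\substack{J\cap A=\emptyset\\ 1\le |J|\le q}}\frac{I(Y;X_J\mid X_A)}{|J|}.
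$$

The contributions are as follows.

- We determine which features can be recovered by scanning, for every fixed model and every order $q$. The label may be any noisy nonlinear function of the relevant features, and those features may be dependent.
- We prove a finite-sample converse with no assumption on running time or on the contents of the cache.
- We prove a square-root communication lower bound for finding an element common to $K$ sets, when every other element lies in at most $q$ sets and each player sees $q$ sets. The loss in $K$ is polynomial.
- We derive exact constants when $k$ grows. For example, sparse principal component analysis (PCA) with spike strength $\theta$ has threshold $4k^2\log m/(q\theta^2)$.

Section 2 defines the problem and states the main theorem. Section 3 gives the algorithm, and Section 4 gives the converse. Section 5 proves the communication bound. Section 6 treats growing $k$. Related work is discussed in Section 7, and Section 8 concludes.

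## 2. Feature Selection Through Block Scanning

We write $[k]=\{1,\dots,k\}$ and denote the all-ones vector by $\mathbf 1$. Logarithms are natural. Inequalities and absolute values of vectors are entrywise. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. The order $q\ge1$ is fixed throughout.

### 2.1 Sparse Models

A model consists of a law $P$ for $(Y,X_1,\dots,X_k)$ and a law $\mu$ for an irrelevant feature, all on standard Borel spaces. The law of each $X_a$ is absolutely continuous with respect to $\mu$.

Distinct indices $j_1,\dots,j_k\in[m]$ are drawn uniformly at random. In each of $n$ independent instances, the label and the features $j_1,\dots,j_k$ have joint law $P$. The other features are independent draws from $\mu$. We call $j_1,\dots,j_k$ *relevant* and write $\mathbf y$ for the vector of labels.

For disjoint $A,J\subseteq[k]$, define

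$$
D(J\mid A)=\mathrm{KL}\big(P_{Y,X_A,X_J}\,\big\|\,P_{Y,X_A}\otimes\mu^J\big)\in[0,\infty].
$$

If the $X_a$ are independent with law $\mu$, this equals $I(Y;X_J\mid X_A)$. We call $J$ an *extension* of $A$ if $J\subseteq[k]\setminus A$ and $1\le|J|\le q$.

### 2.2 Scanners of Order $q$

The features are divided into $G$ fixed blocks of size $M=m/G$.

**Definition 1.** A *scanner of order $q$* has an $S$-bit state and runs for $T$ steps from a fixed initial state. It has free access to $\mathbf y$, the model, the step number and a random seed. In each step, it chooses at most $q$ blocks, reads their values on all instances, and replaces its state by an arbitrary measurable function of what is available to it. Its *cost* is $C=TS$. From the final state, it outputs at most $C$ feature indices.

Algorithm 5 of Tan et al. (2014), together with the surrounding refitting loop, is a scanner of order two when run in finite precision. Its degree-$q$ version has order $q$. The largest scores in a sweep do not depend on the visiting order, so such a method can be regarded as a scanner for any $G$, whatever block size it uses in practice. Matching pursuit and iterative hard thresholding on degree-$q$ features are scanners for the same reason.

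### 2.3 The Sample Threshold

Fix $\rho>0$ and consider the following process. Start with $A=\emptyset$. While some extension satisfies $D(J\mid A)>|J|\rho$, add an inclusion-minimal such $J$ to $A$. Let $A^*$ be the final set. For $A\ne[k]$, put

$$
\delta(A)=\min_{J\text{ an extension of }A}\Big(|J|-\frac{D(J\mid A)}{\rho}\Big)\le 1 .
$$

**Theorem 1.** *Fix a model. Let $m\to\infty$ with $(\log m)/n\to\rho\in(0,\infty)$, $G\to\infty$ and $G=m^{o(1)}$.*

*(I) Algorithm 1 below outputs, w.h.p., every $j_a$ with $a\in A^*$ and no irrelevant feature. It is a scanner of order $q$ with $O(\log m)$ bits of state, cost $m^{o(1)}$, and $O(nm^q)$ arithmetic operations.*

*(II) Suppose $\delta(A)>0$, and let $\epsilon>0$. Any scanner of order $q$ and cost at most $m^{\delta(A)/4-\epsilon}$ outputs, w.h.p., no $j_a$ with $a\notin A$.*

Unless $\rho$ is one of the finitely many ratios $D(J\mid A)/|J|$, either $A^*=[k]$ or $\delta(A^*)>0$. The recoverable features are then exactly those in $A^*$. For full recovery, define

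$$
\rho_q=\min_{A\subsetneq[k]}\ \max_{J\text{ an extension of }A}\frac{D(J\mid A)}{|J|}.
$$

**Corollary 1.** *In the setting of Theorem 1, if $\rho<\rho_q$, then Algorithm 1 recovers the relevant set w.h.p. If $\rho>\rho_q$, then there is $c>0$ such that every scanner of order $q$ and cost at most $m^c$ fails w.h.p.*

*Proof.* If $\rho<\rho_q$, the process cannot stop before reaching $[k]$. If $\rho>\rho_q$, a minimizing set $A$ has $\delta(A)>0$. ∎

By the chain rule, $\rho_k=\min_{A\subsetneq[k]}D([k]\setminus A\mid A)/(k-|A|)$, which is the classical rate of exhaustive search. Thus $\rho_1\le\dots\le\rho_k$ gives the exact benefit of each additional order.

## 3. Feature Generation with Likelihood Scores

### 3.1 The Selection Rule

Let $\emptyset=A_0\subset A_1\subset\dots\subset A^*$ be the sets produced in Section 2.3, and put $J_t=A_t\setminus A_{t-1}$. For nonempty $U\subseteq J_t$, minimality gives $D(J_t\setminus U\mid A_{t-1})\le|J_t\setminus U|\rho$. The chain rule then gives

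$$
D(U\mid A_t\setminus U)>|U|\rho. \tag{1}
$$

Relative entropy is the limit of its quantized versions along increasing finite partitions that generate the Borel sets (Pinsker, 1964). We can therefore quantize labels and features to fixed finite alphabets while preserving the finitely many inequalities (1). In this section, $P$ and $\mu$ denote the quantized laws.

For $U\subseteq I\subseteq[k]$ and an injection $\mathbf j:I\to[m]$, define the score

$$
s_U(\mathbf j)=\prod_{i=1}^n
\frac{P_{X_U\mid Y,X_{I\setminus U}}\big(x_{i,\mathbf j(U)}\mid y_i,x_{i,\mathbf j(I\setminus U)}\big)}{\mu^U\big(x_{i,\mathbf j(U)}\big)} .
$$

Undefined conditional probabilities are set to zero. Testing these scores for all $U$ is the standard threshold decoder (see Scarlett and Cevher, 2017). We apply it to at most $q$ features at a time.

> **Algorithm 1. Feature Generation with Likelihood Scores.**
>
> 1. Start with an empty cache.
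> 2. *Sweep.* Load each set of $q$ blocks in turn. Consider every $A\subsetneq[k]$, every extension $J$, and every injection $\mathbf j:A\cup J\to[m]$ that maps $A$ into the cache and $J$ into the loaded blocks. If
> $$s_U(\mathbf j)>m^{|U|}\log m\quad\text{for all nonempty }U\subseteq J,$$
> cache the indices and quantized values of the features $\mathbf j(J)$. Stop if the cache would exceed $k$ features.
> 3. After $k$ sweeps, output the cached indices.

### 3.2 Recovery Analysis

*Proof of Theorem 1(I).* The cache takes $O(n+\log m)=O(\log m)$ bits. There are $k\binom Gq$ steps, each using $O(nM^q)$ operations.

Consider the first accepted candidate that contains an irrelevant feature. Let $U$ be the set of positions that it fills with irrelevant features. For any fixed candidate of this form, $\mathbb E\,s_U(\mathbf j)\le1$ conditionally on the labels and relevant features. It therefore passes the test for $U$ with probability at most $m^{-|U|}/\log m$. There are $O(m^{|U|})$ such candidates for each $U$. Hence an irrelevant feature is accepted with probability $O(1/\log m)$.

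By (1) and the law of large numbers, the true candidate $a\mapsto j_a$ for $(A_{t-1},J_t)$ passes all its tests w.h.p., simultaneously for all $t$. By induction, the cache contains the features of $A_t$ after sweep $t$. ∎

## 4. Limits of Arbitrary Scanners

Fix $A\subsetneq[k]$. For each extension $J$, suppose that $P_{X_J\mid Y,X_A}$ has a density with respect to $\mu^J$. Let $L_J$ be the product of this density over the $n$ instances, evaluated at the labels and the true relevant features.

**Theorem 2.** *There is $c=c(q)$ such that, for every model, all $n,G,M$, every $\alpha\ge1/M$ and every scanner of order $q$ and cost $C$,*

$$
\Pr[\text{some }j_a,\ a\notin A,\text{ is output}]
\le\frac{k^2}{G}+\Pr\big[L_J>\alpha M^{|J|}\text{ for some extension }J\big]+(2k)^{c}\,C\alpha^{1/4}.
$$

The bound involves only groups of at most $q$ hidden features. Larger groups may determine the label exactly.

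### 4.1 A Communication Bound

Consider matrices $\mathbf b\in\{0,1\}^{K\times N}$, and identify each column with a subset of $[K]$. A column is *light* if it has at most $q$ elements, and *full* if it equals $[K]$. A *$q$-cylinder* is a product of $\{0,1\}$-valued functions, each depending on at most $q$ rows.

**Theorem 3.** *There is $c'=c'(q)$ with the following property. Let $K>q$, and let $C\ge1$ be an integer. Suppose that $f:\{0,1\}^{K\times N}\to[0,1]$ is a linear combination of $q$-cylinders whose coefficients have total absolute value at most $4^C$. Suppose also that $f=0$ whenever all columns are light. Let $\mathbf b$ have a full column at a uniform position, and independent uniform light columns elsewhere. Then*

$$
\mathbb E f(\mathbf b)\le K^{c'}C^2/N .
$$

The proof is given in Section 5.

### 4.2 Hiding the Relevant Features among Decoys

We surround the hidden features with many partial copies of them, each involving at most $q$ features. These decoys barely change the law of the data, and Theorem 3 prevents the scanner from locating the one complete copy.

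*Proof of Theorem 2.* We may assume $C\alpha^{1/4}\le1/2$. Then $M\ge16$, and $N=\lceil C\alpha^{-1/4}\rceil$ satisfies $N\le\alpha^{-1/2}\le\sqrt M\le M/2$.

**Conditioning.** Except with probability $k^2/G$, the relevant features lie in distinct blocks. Condition on these blocks, and rename $[k]\setminus A$ as $[k']$. Call the block containing $j_a$, for $a\in[k']$, block $a$. Condition also on $\mathbf y$, the seed, the indices of the features in $A$, and the contents of all other blocks.

Let $\mathcal E$ be the event that $L_J\le\alpha M^{|J|}$ for every extension $J$. Let $e$ be its conditional probability, and suppose $e>0$. Given $\mathcal E$, the hidden feature vectors $V=(V_1,\dots,V_{k'})$ have some law $\tilde P$. For $1\le|J|\le q$, its $J$-marginal has a density $\tilde L_J$ with respect to $(\mu^n)^J$ satisfying

$$
\tilde L_J\le\alpha M^{|J|}/e. \tag{2}
$$

Each $V_a$ occupies an independent uniform position in block $a$. Let $p$ be the probability that the scanner outputs one of these positions when $V\sim\tilde P$. It suffices to prove $ep\le(2k)^cC\alpha^{1/4}$.

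**Embedding.** Draw $V^1,\dots,V^N$ independently from $\tilde P$. For each $a\in[k']$, independently draw a uniform injection $\iota_a$ from $[N]$ into block $a$, and fill that block with independent vectors of law $\mu^n$.

Put $K=k'+q$. Given $\mathbf b\in\{0,1\}^{K\times N}$, form a dataset by overwriting position $\iota_a(l)$ with $V^l_a$ whenever $a\le k'$ and $b_{al}=1$. The last $q$ rows do not affect the data. Let $f(\mathbf b)=1$ if the scanner outputs some $\iota_a(l)$ for which column $l$ is full, and let $f(\mathbf b)=0$ otherwise.

Fix the random draws. Block $a$ then depends only on row $a$. Hence the indicator that the scanner follows a prescribed sequence of states is a $q$-cylinder. There are $2^C$ such sequences, and the output of each names at most $C$ columns. By inclusion–exclusion, the indicator that one of these columns is full is a signed sum of fewer than $2^C$ cylinders. Since $K>q$, a full column is not light. Theorem 3 therefore applies, and averaging over the draws gives

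$$
\mathbb Ef(\mathbf b)\le K^{c'}C^2/N. \tag{3}
$$

**Removing the decoys.** Fix $\mathbf b$, with full column $l^*$, and replace its light columns by empty ones, one at a time. Consider column $l$, and let $J$ be its intersection with $[k']$. Condition on the positions $\iota_a(l')$ for all $a$ and all $l'\ne l$, and on the vectors stored there. Each block has $M-N+1\ge M/2$ remaining positions, and $\iota_a(l)$ is uniform among them.

After the replacement, the vectors in these positions are independent with law $\mu^n$. Before it, their density with respect to this product law is

$$
\bar L=\mathbb E_{\mathbf i}\,\tilde L_J(x_{\mathbf i}),
$$

where $\mathbf i$ picks a uniform remaining position in each block of $J$. If two choices $\mathbf i,\mathbf i'$ agree exactly on $U\subseteq J$, then under the product law

$$
\mathbb E\big[\tilde L_J(x_{\mathbf i})\tilde L_J(x_{\mathbf i'})\big]=\mathbb E\tilde L_U^2\le\sup\tilde L_U .
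$$

For $U=\emptyset$ this expectation is one. By (2),

$$
\mathbb E\bar L^2-1\le\sum_{\emptyset\ne U\subseteq J}(2/M)^{|U|}\,\alpha M^{|U|}/e\le3^q\alpha/e .
$$

Each replacement thus changes the joint law of the data and the positions $\iota_a(l^*)$ by at most $\sqrt{3^q\alpha/e}$ in total variation. After all replacements, this is the law that defines $p$. With (3), we obtain

$$
ep\le K^{c'}C^2/N+N\sqrt{3^q\alpha}\le\big(K^{c'}+2\cdot3^{q/2}\big)C\alpha^{1/4}.
$$

Since $K\le(2k)^q$, the theorem follows. ∎

*Proof of Theorem 1(II).* Write $\delta=\delta(A)$. Every extension has $D(J\mid A)\le(|J|-\delta)\rho<\infty$, so $L_J$ exists. By the law of large numbers, $L_J\le m^{|J|-\delta+\epsilon}$ for all extensions, w.h.p. Apply Theorem 2 with $\alpha=m^{-\delta+2\epsilon}$. Since $M=m^{1-o(1)}$, we have $\alpha\ge1/M$ for large $m$, and the second term tends to zero. The first term tends to zero as well, and the third is $O(m^{-\epsilon/2})$. ∎

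**Remark 1.** If $\rho_q=0$, then some $A$ has $L_J\equiv1$ for all extensions. Taking $\alpha=1/M$ shows that scanners of cost $m^{1/4-\epsilon}$ fail for *every* sample size. In particular, scanning pairs cannot find the parity of three uniform binary features.

## 5. Communication Bounds Through Complex Weights

A cylinder has expectation at most one under any distribution. We show that this bound survives small complex perturbations that leave the law of every $q$ rows unchanged. The expectation of $f$ then extends to a controlled analytic function, which limits its derivative.

For complex vectors $\nu_1,\dots,\nu_N$ indexed by the possible columns, write

$$
\langle\nu_1\otimes\dots\otimes\nu_N,f\rangle=\sum_{\mathbf b}f(\mathbf b)\prod_{l=1}^N\nu_l(\mathbf b^l),
$$

where $\mathbf b^l$ is column $l$. The *mass* of a vector is the sum of its entries. Call $\nu$ *tame* if $|\langle\nu^{\otimes N},\chi\rangle|\le1$ for every $N$ and every $q$-cylinder $\chi$.

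### 5.1 Players Who Miss One Row

For $s\in\{0,1\}^r$, let $\kappa_r(s)=(-1)^{r-\sum_gs_g}$. Put $W_r=17^{r-1}$. Let $\mathcal T_r$ consist of all vectors $\gamma+\zeta\kappa_r$, where $\gamma$ is a probability vector, $\zeta\in\mathbb C$, and

$$
\gamma(s)\ge W_r|\zeta|\quad\text{for all }s\ne\mathbf 1 .
$$

No lower bound is imposed on $\gamma(\mathbf 1)$.

**Lemma 1.** *If $\nu_1,\dots,\nu_N\in\mathcal T_r$ and $\chi$ is an $(r-1)$-cylinder on $\{0,1\}^{r\times N}$, then $|\langle\nu_1\otimes\dots\otimes\nu_N,\chi\rangle|\le1$.*

The proof is in Appendix A.

Now set $r=q+1$ and $W=W_r$. Let $e_J$, for $J\subseteq[K]$, be the standard basis vectors. Given a coloring $h:[K]\to[r]$, put $J^s=\{a\in J:s_{h(a)}=1\}$ and define linear maps

$$
\mathsf Qe_J=\sum_{s}\kappa_r(s)e_{J^s},\qquad
\mathsf Be_J=\sum_{s\ne\mathbf 1}e_{J^s}.
$$

**Lemma 2.** *If $\sigma$ is a complex vector and $\gamma$ is a probability vector with $\gamma\ge W\mathsf B|\sigma|$, then $\gamma+\mathsf Q\sigma$ is tame.*

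*Proof.* We have

$$
\gamma+\mathsf Q\sigma=(\gamma-W\mathsf B|\sigma|)+\sum_J\big(W|\sigma_J|\,\mathsf Be_J+\sigma_J\,\mathsf Qe_J\big).
$$

The $J$th summand is a nonnegative multiple of the image of a member of $\mathcal T_r$ under $s\mapsto J^s$. The first term is a nonnegative combination of point masses, which are also such images. The total mass is one, so this is a convex combination.

Expand the tensor power accordingly. In each term, row $a$ of $\mathbf b$ is a function of row $h(a)$ of an $r\times N$ matrix. A $q$-cylinder in $\mathbf b$ is therefore an $(r-1)$-cylinder in that matrix, and Lemma 1 applies. ∎

### 5.2 Players Who See Only $q$ Rows

Let $\partial_U=\sum_{I\subseteq U}(-1)^{|U\setminus I|}e_I$, so that $e_J=\sum_{U\subseteq J}\partial_U$. Define linear maps

$$
\mathsf Re_J=\sum_{U\subseteq J,\ |U|\le q}\partial_U,\qquad \mathsf H=\mathrm{Id}-\mathsf R .
$$

Let $\Lambda\le(K+1)^q$ be the number of light sets. The vector $\mathsf R\sigma$ is supported on light sets, and

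$$
\|\mathsf R\sigma\|_\infty\le\Lambda\|\sigma\|_1. \tag{4}
$$

The vector $\mathsf H\sigma$ has mass zero, and it vanishes if $\sigma$ is supported on light sets. Moreover, for every coloring,

$$
\mathsf H\mathsf Q=\mathsf Q. \tag{5}
$$

Indeed, for light $U\subseteq J$, the coefficient of $\partial_U$ in $\mathsf R\mathsf Qe_J$ is $\sum_{s:\,U\subseteq J^s}\kappa_r(s)$. This sum is zero because $U$ misses a color.

**Lemma 3.** *Let $H=\lceil re^r\log K\rceil$ and $\Theta=5\cdot2^{r+32}W$. If $\sigma$ is a complex vector and $\gamma$ is a probability vector with $\gamma(J)\ge\Lambda\Theta^H\|\sigma\|_1$ for every light $J$, then $\gamma+\mathsf H\sigma$ is tame.*

The proof is in Appendix B. It combines $H$ colorings by the maximum principle and loses only a constant factor for each.

*Proof of Theorem 3.* Let $\gamma$ be uniform on the light sets. Put $R=\Lambda^{-2}\Theta^{-H}$ and

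$$
F(\zeta)=\big\langle(\gamma+\zeta R\,\mathsf He_{[K]})^{\otimes N},f\big\rangle .
$$

By Lemma 3, $|F(\zeta)|\le4^C$ for $|\zeta|\le1$. By (4), $\gamma+\zeta R\,\mathsf He_{[K]}$ is a probability vector for $\zeta\in[0,1]$, so $0\le F\le1$ there. Since $f$ vanishes when all columns are light,

$$
F'(0)=RN\,\mathbb Ef(\mathbf b).
$$

Let $g$ be the Taylor polynomial of $F$ at zero of degree $2C$. Cauchy's estimate bounds every Taylor coefficient of $F$ by $4^C$. Hence $|F-g|\le1$ and $|g|\le2$ on $[0,1/2]$.

Markov's inequality states that a polynomial of degree at most $d$, bounded in absolute value by $u$ on an interval of length $l$, has derivative at most $2d^2u/l$ in absolute value there. Thus $F'(0)=g'(0)\le32C^2$. Finally, $32/R\le K^{c'}$ for a constant $c'$ depending only on $q$. ∎

## 6. Feature Selection with Many Relevant Features

Because Theorem 2 loses only a polynomial in $k$, the model may grow with $m$.

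### 6.1 A General Threshold for Weak Features

For $1\le|J|\le q$, suppose that $P_{Y,X_J}$ has a density $\ell_J$ with respect to $P_Y\otimes\mu^J$. Write $\mathbb E_0$ for expectation under the latter law, and put

$$
v_J=\mathbb E_0(\ell_J-1)^2,\qquad \bar\rho=\max_{1\le|J|\le q}\frac{v_J}{2|J|}.
$$

Call the model *transitive* if $P$ is invariant under a transitive group of permutations of $X_1,\dots,X_k$.

**Theorem 4.** *Suppose that $k^2=o(G)$, $G=m^{o(1)}$, $0<\bar\rho<\infty$ and $\max_J\mathbb E_0|\ell_J-1|^3=o(\bar\rho)$. Let $n\bar\rho/\log m\to\beta\in(0,\infty)$.*

*(I) If $\beta>1$ and the model is transitive, one sweep of order $q$ with $O(k\log m)$ bits of state recovers the relevant set w.h.p.*

*(II) If $\beta<1$ and $\epsilon>0$, any scanner of order $q$ and cost at most $m^{(1-\beta)/4-\epsilon}$ outputs no relevant feature w.h.p.*

The proof is in Appendix C.

### 6.2 Thresholds for Standard Models

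We consider three families with $k\to\infty$ and all other parameters fixed.

**Polynomial classifiers.** The features are uniform signs. The label is the sign of the sum of $k/p$ disjoint monomials of degree $p$, where $k/p$ is odd.

**Single-index models.** The features are standard Gaussian. The label is drawn from a fixed channel applied to $Z=k^{-1/2}\sum_aX_a$, and is not independent of $Z$. Let $\mathrm{He}_i$ be the orthonormal Hermite polynomials. Let $p\ge1$ be the least index for which $\lambda=\mathbb E\big[\mathbb E[\mathrm{He}_p(Z)\mid Y]^2\big]$ is positive. This $p$ is the generative exponent of Damian et al. (2024).

**Sparse PCA.** There is no label, $\mu=\mathcal N(0,1)$, and $(X_1,\dots,X_k)\sim\mathcal N(0,I+\theta\,\mathbf 1\mathbf 1^{\top}/k)$ with $\theta>0$.

**Corollary 2.** *For $k^2=o(G)$ and $G=m^{o(1)}$, the sample thresholds in the sense of Theorem 4 are as follows.*

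| Model | Threshold for scanners of order $q$ |
|---|---|
| Polynomial classifier, $q<p$ | no $n$ suffices at cost $m^{1/4-\epsilon}$ |
| Polynomial classifier, $q\ge p$ | $\pi k\log m$ |
| Single-index model | $2k^p\log m/(\lambda q^{p-1})$ |
| Linear model, $Y=Z+\mathcal N(0,\sigma^2)$ | $2(1+\sigma^2)k\log m$ |
| Linear classifier, $Y=\operatorname{sign}Z$ | $\pi k\log m$ |
| Quadratic model, $Y=Z^2$ | $2k^2\log m/q$ |
| Sparse PCA | $4k^2\log m/(q\theta^2)$ |

The proof is in Appendix D. For the polynomial classifiers, a scan of order $p$ is necessary, and no higher fixed order saves a constant fraction of the data. For the quadratic model and sparse PCA, passing from single features to pairs halves the threshold.

## 7. Connections to Related Studies

### 7.1 Relation to Statistical and Computational Thresholds

The case $q=k$ of Corollary 1 corresponds to the Shannon-theoretic support recovery thresholds of Aksoylar et al. (2017) and Scarlett and Cevher (2017). The smallest $q$ with $\rho_q>0$ is a form of the leap complexity of Abbe et al. (2023). Joshi et al. (2024) show that such an exponent governs the statistical query complexity of learning sparse functions. Theorem 1 concerns a different class of algorithms, which read the actual sample, and it determines the sample size with its constant.

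The constant two for sparse linear regression also appears in the low-degree analysis of Bandeira et al. (2022). Takeuchi (2024) derives thresholds for message passing at sublinear sparsity. For sparse PCA, Holtzman et al. (2020) and Ding et al. (2024) reduce the sample size by searching over small subsets, and the latter give low-degree evidence that this trade-off is optimal in order. Corollary 2 proves the trade-off for scanners, without a conjecture.

### 7.2 Connection to Memory-Bounded Learning

Steinhardt and Duchi (2015) and Dagan and Shamir (2018) bound the memory needed when instances are streamed. The closest result to our case $q=1$ is that of Garg et al. (2026). They prove a multi-pass detection bound under a likelihood ratio condition, for planted stream items that are independent given a latent parameter. In that setting, their exponent is better than ours. Rashtchian et al. (2021) embed set disjointness into planted statistical problems, and Section 4.2 follows this general strategy. We know of no earlier sample threshold for feature selection with overlapping views, that is, for $2\le q<k$.

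### 7.3 Connection to Set Disjointness

For $q=1$, the problem in Theorem 3 is multiparty disjointness with private inputs, for which stronger classical bounds are known (Bar-Yossef et al., 2004). For $K=q+1$, it is disjointness in the number-on-the-forehead model, where the square-root bound is due to Sherstov (2014). Theorem 3 treats arbitrary $K$ while allowing only columns of size at most $q$ as decoys. This restriction is needed in Section 4.2, since a decoy with $q+1$ features may be statistically visible.

Lemma 1 uses the repeated Cauchy–Schwarz argument of Babai, Nisan and Szegedy (1992). Passing from acceptance probabilities to low-degree polynomials follows Razborov (2003). The interpolation in Lemma 3 is in the spirit of the cross theorem for separately analytic functions (Siciak, 1969), and its colorings form a perfect hash family (Fredman and Komlós, 1984).

## 8. Conclusions

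We have determined the sample threshold of feature selection by scans of any fixed order. Greedy feature generation with likelihood scores attains it. Arbitrary computation within each step, and a polynomial amount of communication between steps, do not lower it.

The results assume that irrelevant features are independent, and the matching algorithms use the model $P$. The converse concerns how the data are accessed. It is not a lower bound on general running time, and it does not cover algorithms that store a dense vector of length $m$. We do not claim that the factor $1/4$ in the cost exponent is optimal.

## Appendix A. Proof of Lemma 1

We use induction on $r$. If $r=1$, then $\chi$ is constant and each $\nu_l$ has mass one.

Let $r\ge2$, and abbreviate $W=W_{r-1}$ and $\kappa=\kappa_{r-1}$. Write a column as $(u,s)$ with $u\in\{0,1\}^{r-1}$ and $s\in\{0,1\}$. Put $\pi(\mathbf 1)=1$ and $\pi(u)=4W$ for $u\ne\mathbf 1$. For $\eta\in\mathbb C$, define

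$$
\omega_\eta(u,1)=\pi(u)+\eta\kappa(u),\qquad \omega_\eta(u,0)=4\pi(u)-\eta\kappa(u).
$$

This vector has mass $Z=5\sum_u\pi(u)$, and $\omega_\eta=\omega_{-1}+(\eta+1)\kappa_r$. The vector $\omega_{-1}$ vanishes at the all-ones column and satisfies $0\le\omega_{-1}\le17W=W_r$.

For a member of $\mathcal T_r$ with $\zeta\ne0$, take $\eta=\zeta/|\zeta|-1$. Then

$$
\gamma+\zeta\kappa_r=(\gamma-|\zeta|\omega_{-1})+|\zeta|\omega_\eta ,
$$

and the first term is nonnegative. Every member of $\mathcal T_r$ is therefore a convex combination of point masses and a vector $\omega_\eta/Z$ with $|\eta|\le2$. Fixing a column leaves $\chi$ an $(r-1)$-cylinder. By multilinearity, we may assume $\nu_l=\omega_{\eta_l}/Z$ with $|\eta_l|\le2$ for every $l$.

The $u$-marginal of each $\nu_l$ is the positive probability vector $5\pi/Z$. Write $\chi=\chi_0\chi_1$, where $\chi_0$ collects the factors that do not depend on the last row. Apply Cauchy–Schwarz over the first $r-1$ rows, with respect to $(5\pi/Z)^{\otimes N}$. This removes $\chi_0$ and gives

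$$
\Big|\Big\langle\bigotimes_l\nu_l,\chi\Big\rangle\Big|^2
\le\sum_{\mathbf s,\mathbf s'\in\{0,1\}^N}\Big\langle\bigotimes_l\vartheta_l^{s_ls'_l},\ \chi_1(\cdot,\mathbf s)\chi_1(\cdot,\mathbf s')\Big\rangle, \tag{6}
$$

where

$$
\vartheta_l^{ss'}(u)=\frac{\omega_{\eta_l}(u,s)\,\overline{\omega_{\eta_l}(u,s')}}{5Z\pi(u)} .
$$

The vectors $\vartheta_l^{00}$ and $\vartheta_l^{11}$ are nonnegative. Also, with $\eta=\eta_l$,

$$
5Z\,\vartheta_l^{10}=\Big(4\pi-\frac{|\eta|^2}{\pi}\Big)+(4\eta-\bar\eta)\kappa .
$$

The first term is nonnegative at $u=\mathbf 1$. Elsewhere it is at least $16W-1\ge10W\ge W|4\eta-\bar\eta|$. Thus $\vartheta_l^{10}$ is a positive multiple of a member of $\mathcal T_{r-1}$, and so is its conjugate $\vartheta_l^{01}$.

Each $\vartheta_l^{ss'}$ consequently equals its mass $z_l^{ss'}\ge0$ times a member of $\mathcal T_{r-1}$. These masses satisfy

$$
\sum_{s,s'}z_l^{ss'}=\sum_u\frac{(5\pi(u))^2}{5Z\pi(u)}=1 .
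$$

For fixed $\mathbf s,\mathbf s'$, the function $\chi_1(\cdot,\mathbf s)\chi_1(\cdot,\mathbf s')$ is an $(r-2)$-cylinder. By induction, the right side of (6) is at most $\sum_{\mathbf s,\mathbf s'}\prod_lz_l^{s_ls'_l}=1$. ∎

## Appendix B. Proof of Lemma 3

**Colorings.** A random coloring gives all $r$ colors to a fixed $r$-set with probability $r!/r^r\ge e^{-r}$. Since $\binom Kr\exp(-He^{-r})<1$, there are colorings $h_1,\dots,h_H$ such that every $r$-set receives all colors under at least one of them.

Let $\mathcal F_d$ be the family of sets that miss a color under each of $h_1,\dots,h_d$. These families are closed under taking subsets. The family $\mathcal F_0$ contains all sets, and $\mathcal F_H$ contains only light sets.

**Interpolating functions.** Let $\Omega$ be the closed first quadrant of the complex plane. Put $w_0=e^{i\pi/4}$ and $\Gamma=2^{16}$. For $z=|z|e^{-i\pi t/8}$ with $0\le t<16$, define, using the principal branch,

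$$
\phi_z(w)=|z|\Big(\frac{|1+w_0|}{1+w}\Big)^{t},\qquad
\psi_z(w)=\overline{\phi_{\bar z}(i\bar w)} .
$$

For $z=0$, both functions are zero. They are continuous on $\Omega$, analytic in its interior, and bounded by $\Gamma|z|$. Since $\arg(1+w_0)=\pi/8$, both equal $z$ at $w_0$. Moreover, $\phi_z\ge0$ on the real boundary ray, and $\psi_z\ge0$ on the imaginary boundary ray. For a vector $z$, we apply these definitions entrywise.

**Induction.** We prove the following statement for $d=H,H-1,\dots,0$:

> If $\sigma$ is supported on $\mathcal F_d$, and $\gamma$ is a probability vector with $\gamma(J)\ge\Lambda\Theta^{H-d}\|\sigma\|_1$ for all light $J$, then $\gamma+\mathsf H\sigma$ is tame.

The case $d=0$ is the lemma. For $d=H$ we have $\mathsf H\sigma=0$, and a probability vector is tame.

Let $d<H$. Define $\mathsf Q$ and $\mathsf B$ using $h_{d+1}$, and put $\mathsf D=\mathrm{Id}-\mathsf Q$. Both $\mathsf B$ and $\mathsf D$ have $\ell_1$ operator norm at most $2^r$. Both map vectors supported on $\mathcal F_d$ to vectors supported on $\mathcal F_{d+1}$. Set

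$$
\xi=W\Gamma\,\mathsf B|\sigma|,\qquad
\sigma_w=\phi_\sigma(w),\qquad
\tau_w=\xi+\psi_{\mathsf D\sigma-\xi}(w),
$$

$$
\nu_w=\gamma+\mathsf Q\sigma_w+\mathsf H\tau_w .
$$

By (5), $\nu_{w_0}=\gamma+\mathsf Q\sigma+\mathsf H\mathsf D\sigma=\gamma+\mathsf H\sigma$. The definitions give $\|\sigma_w\|_1\le\Gamma\|\sigma\|_1$ and $\|\tau_w\|_1\le3\cdot2^rW\Gamma^2\|\sigma\|_1$. Hence, throughout $\Omega$,

$$
\|\sigma_w\|_1+\|\mathsf D\sigma_w\|_1+\|\tau_w\|_1\le\Theta\|\sigma\|_1. \tag{7}
$$

*On the imaginary ray*, $\tau_w$ is real and $\tau_w\ge\xi$. By (4) and (7), $\gamma-\mathsf R\tau_w\ge0$. Therefore $\gamma+\mathsf H\tau_w$ is a probability vector satisfying

$$
\gamma+\mathsf H\tau_w\ge\xi\ge W\mathsf B|\sigma_w| .
$$

Lemma 2 shows that $\nu_w$ is tame.

*On the real ray*, $\sigma_w\ge0$. By (5),

$$
\nu_w=\gamma'+\mathsf H(\tau_w-\mathsf D\sigma_w),\qquad \gamma'=\gamma+\mathsf H\sigma_w .
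$$

The vector $\gamma'$ is real, has mass one, and is nonnegative on sets that are not light. For light $J$, (4) and (7) give

$$
\gamma'(J)\ge\Lambda\big(\Theta^{H-d}\|\sigma\|_1-\|\sigma_w\|_1\big)
\ge\Lambda\Theta^{H-d-1}\|\tau_w-\mathsf D\sigma_w\|_1 .
$$

Since $\tau_w-\mathsf D\sigma_w$ is supported on $\mathcal F_{d+1}$, the induction hypothesis shows that $\nu_w$ is tame.

Fix $N$ and a $q$-cylinder $\chi$. The function $w\mapsto\langle\nu_w^{\otimes N},\chi\rangle$ is bounded and continuous on $\Omega$ and analytic in its interior. Its modulus is at most one on both boundary rays. By the Phragmén–Lindelöf principle, its modulus at $w_0$ is at most one. ∎

## Appendix C. Proof of Theorem 4

For $x\ge0$ and $|t|\le1/2$,

$$
x^{1+t}\le1+(1+t)(x-1)+\tfrac12t(1+t)(x-1)^2+c_0|x-1|^3
$$

with an absolute constant $c_0$. This is Taylor's theorem when $|x-1|\le1/2$. Otherwise the cubic term dominates for large $c_0$. Consequently, uniformly in $J$,

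$$
\mathbb E_P\,\ell_J^{\,t}=\mathbb E_0\,\ell_J^{1+t}\le\exp\big(\tfrac12t(1+t)v_J+o(\bar\rho)\big).
$$

Let $L_J$ be the product of $\ell_J$ over the instances, evaluated at the true features. Since $v_J\le2q\bar\rho$,

$$
\mathbb E\exp\big(t(\log L_J-nv_J/2)\big)\le m^{t^2q\beta+o(1)} .
$$

Take small fixed $t$ of either sign. For every $\epsilon>0$, Markov's inequality gives $c_1>0$ such that, for large $m$,

$$
\Pr\big[\,|\log L_J-nv_J/2|>\epsilon\log m\,\big]\le m^{-c_1}. \tag{8}
$$

There are at most $(k+1)^q=m^{o(1)}$ sets $J$.

(II) By (8), w.h.p. every $J$ satisfies $L_J\le m^{\beta|J|+\epsilon+o(1)}$. Since $\beta|J|\le|J|-(1-\beta)$, this is at most $\alpha M^{|J|}$ for $\alpha=m^{\beta-1+2\epsilon}$ and large $m$. Apply Theorem 2 with $A=\emptyset$. Its last term is at most $m^{-\epsilon/2+o(1)}$, and the other two tend to zero.

(I) Fix $J$ attaining $\bar\rho$, and let $\epsilon=(\beta-1)/4$. Choose the densities for subsets of $J$ by integrating $\ell_J$, and put $L_\emptyset=1$ and $v_\emptyset=0$. During one sweep, accept an injection $\mathbf j:J\to[m]$ if

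$$
L_J(\mathbf j)>m^{|U|+\epsilon}L_{J\setminus U}(\mathbf j)\quad\text{for every nonempty }U\subseteq J,
$$

where the likelihood ratios are evaluated at the features named by $\mathbf j$. Store the indices that occur in accepted tuples, stopping if there would be more than $k$.

Suppose that $\mathbf j$ names irrelevant features exactly on $U\ne\emptyset$. Given the labels and relevant features, $L_J(\mathbf j)$ has mean $L_{J\setminus U}(\mathbf j)$. The tuple is thus accepted with probability at most $m^{-|U|-\epsilon}$. Summing over all such tuples gives at most $(2k)^qm^{-\epsilon}=o(1)$.

By the choice of $J$, we have $v_J-v_{J\setminus U}\ge2|U|\bar\rho$. By (8), except with probability $2^qm^{-c_1}$, the true tuple satisfies

$$
\log L_J-\log L_{J\setminus U}\ge(\beta|U|-2\epsilon-o(1))\log m>(|U|+\epsilon)\log m
$$

for all nonempty $U$, and is accepted. By transitivity, every relevant feature belongs to a tuple with the same joint law with the labels. A union bound over $k$ such tuples completes the proof. ∎

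## Appendix D. Proof of Corollary 2

All three families are transitive. Norms below are taken under the reference law $P_Y\otimes\mu^J$.

**Polynomial classifiers.** Here $\ell_J(y,x_J)=1+y\,\mathbb E[Y\mid X_J=x_J]$. The conditional mean depends only on the monomials contained in $J$. If $q<p$, there are none, and Theorem 2 applies with $A=\emptyset$ and $\alpha=1/M$ for every $n$.

Let $q\ge p$ and $B=k/p$. Majority on $B$ bits has mean zero, and its degree-one Fourier coefficients are asymptotic to $\sqrt{2/(\pi B)}$. By symmetry and Parseval's identity, its coefficients of fixed degree $d$ are $O(B^{-d/2})$. If $J$ contains $i$ monomials, it follows that

$$
v_J=\frac{2i/\pi+o(1)}{B},\qquad \mathbb E_0|\ell_J-1|^3=O(B^{-3/2}).
$$

The largest value of $i/|J|$ is $1/p$. Hence $\bar\rho\sim1/(\pi k)$.

**Single-index models.** Put $g=|J|^{-1/2}\sum_{a\in J}X_a$ and $t=\sqrt{|J|/k}$. Mehler's formula gives

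$$
\ell_J-1=\sum_{i\ge p}t^i\,\mathbb E[\mathrm{He}_i(Z)\mid Y]\,\mathrm{He}_i(g).
$$

Under the reference law, $Y$ and $g$ are independent. Orthogonality gives $v_J\sim\lambda(|J|/k)^p$. Gaussian hypercontractivity gives $\|\mathrm{He}_i\|_3\le2^{i/2}$, and conditional expectation does not increase this norm. Therefore

$$
\|\ell_J-1\|_3\le\sum_{i\ge p}(2t)^i=O(k^{-p/2}).
$$

Theorem 4 applies with $\bar\rho\sim\lambda q^{p-1}/(2k^p)$. The linear, sign and quadratic channels have $(p,\lambda)$ equal to $(1,1/(1+\sigma^2))$, $(1,2/\pi)$ and $(2,1)$, respectively.

**Sparse PCA.** With $g$ as above and $s=\theta|J|/k$,

$$
\ell_J=(1+s)^{-1/2}\exp\Big(\frac{sg^2}{2(1+s)}\Big)=1+\frac s2(g^2-1)+O(s^2),
$$

where the remainder is measured in $L^3$. Thus $v_J\sim s^2/2$, the third absolute moment is $O(s^3)$, and $\bar\rho\sim q\theta^2/(4k^2)$. ∎
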